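# GLOBAL MINIMIZERS OF THE SCAD-PENALIZED COMPLEX GAUSSIAN LIKELIHOOD: SHARP THRESHOLDS ON GRAPHS WITH LARGE CLIQUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when Tugnait's consistency theorem for a local minimizer of the SCAD-penalized complex Gaussian likelihood extends to the global minimizer. Under the hypotheses of that theorem, with tuning parameter $\lambda$, we show that the global minimizer has diverging Frobenius error for **every** model containing an $m$-clique with weights of size $o(\lambda(m\lambda)^{1/3})$. For real weights the exponent is $1/2$. Both exponents are sharp for independent random weights on banded and block graphs with $m\ge\ln p$, where $p$ is the dimension. For every well-conditioned model made of two or more disjoint cliques of this size, with high probability no choice of $\lambda$ makes the oracle estimator a global minimizer when the sample size is $o(p+m^{5/4}\ln p)$. For real weights $5/4$ becomes $4/3$, and random models attain both bounds. The results also hold for the $\ell_0$ penalty.

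**Keywords:** Complex Gaussian graphical models; SCAD penalty; global minimizer; oracle property; lower bounds.

## 1. INTRODUCTION

Let $x\sim\mathcal N_c(0,\Sigma_0)$ be a proper Gaussian vector in $\mathbb C^p$, and let $\Omega_0=\Sigma_0^{-1}$. Its conditional independence graph joins $i$ and $j$ exactly when the *weight* $\Omega_{0ij}$ is nonzero [2]. Tugnait [1], extending Lam and Fan [4], estimates $\Omega_0$ from $n$ samples by adding the smoothly clipped absolute deviation (SCAD) penalty [3] to the negative log-likelihood. The estimator is defined in [1, (12)] by minimization over all positive definite matrices, but the guarantees concern a local minimizer near $\Omega_0$. They require the weights to exceed a constant multiple of the tuning parameter $\lambda$, and they allow of order $p^2$ edges [1, Remark 2]. We study when "local" can be replaced by "global."

In linear regression, conditions for this replacement are given in [5, 6]. For graphical models, [7, 8] analyze the solutions returned by particular algorithms, and [9] treats all stationary points under an added operator norm constraint. The recent work [10] gives conditions for local convexity, and [11] studies whether global minimizers exist. For the $\ell_0$ penalty, [12] proves that exhaustive search over decomposable graphs with at most $s$ edges is consistent when, among other conditions, $n\gg(p+s)\ln p/\theta^2$, where $\theta$ is the smallest weight. We know of no earlier matching necessary and sufficient conditions for the unconstrained global minimizer.

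In this paper we show that the global minimizer has its own threshold, which differs between real and complex weights. Take a clique of $m$ nodes with weights of size $\theta$. Adding a rank-one positive semidefinite matrix translates an entire off-diagonal block by any complex number of that size, at a likelihood cost of only $O(m\theta)$. Some translation brings a fraction of order $(\lambda/\theta)^2$ of the block close to zero, or $\lambda/\theta$ if the weights are real. Each such entry saves a penalty of order $\lambda^2$. We prove that this construction works for every model, and that for random weights no other perturbation gives a threshold of larger order.

Sec. 2 fixes notation. Sec. 3 states Theorem 1 (inconsistency, proved in Sec. 4), Theorem 2 (the converse, proved in Sec. 5) and Theorem 3 (sample size under the best tuning, proved in Sec. 6). Sec. 7 gives an example with many false edges.

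## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

For a matrix $Y$, we write $Y^*$, $|Y|$, $\|Y\|$, $\|Y\|_F$ and $\|Y\|_{\max}$ for the conjugate transpose, determinant, operator norm, Frobenius norm and largest entry modulus. The matrix $Y_S$ agrees with $Y$ on the index set $S$ and is zero elsewhere. Edge sets consist of ordered pairs. The true edge set is $\mathcal E_0\ne\emptyset$, and $\bar{\mathcal E}_0$ is the set of other off-diagonal pairs. The spectral radius of a graph is that of its adjacency matrix.

Limits are taken as $n,p\to\infty$. We write $u\ll v$ for $u/v\to0$, and "w.h.p." for "with probability tending to one." The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

### 2.2. Penalized Log-Likelihood

Given i.i.d. samples $x(1),\dots,x(n)$, let $\hat\Sigma=n^{-1}\sum_tx(t)x(t)^*$ and $\ell(\Omega)=\operatorname{tr}(\hat\Sigma\Omega)-\ln|\Omega|$. The objective of [1] is
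$$\mathcal L(\Omega)=2\ell(\Omega)+\sum_{i\ne j}P_\lambda(|\Omega_{ij}|),\qquad\Omega\succ0.\tag{1}$$
For a fixed $a>2$, the SCAD penalty is
$$P_\lambda(u)=\int_0^u\min\{\lambda,(a\lambda-v)_+/(a-1)\}\,dv.$$
Its maximum is $\bar P=(a+1)\lambda^2/2$. All our statements also cover the $\ell_0$ penalty $P_\lambda(u)=\bar P\,1\{u>0\}$, for which (1) is an information criterion minimized over all graphs. Both penalties satisfy
$$\min(\lambda u,\lambda^2)\le P_\lambda(u)\le\bar P,\qquad\bar P-P_\lambda(u)\le\tfrac12(a\lambda-u)_+^2.\tag{2}$$

If $n\ge p$, a global minimizer exists almost surely, because $\ell$ has compact sublevel sets and the penalty is nonnegative and lower semicontinuous. If $n<p$, none exists: $\mathcal L(I+tvv^*)\to-\infty$ as $t\to\infty$ for a unit null vector $v$ of $\hat\Sigma$ (see [11]).

The *oracle estimator* $\tilde\Omega$ minimizes $\ell$ subject to $\Omega_{\bar{\mathcal E}_0}=0$. Put
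$$\tilde\Sigma=\tilde\Omega^{-1},\qquad W=\hat\Sigma-\Sigma_0,\qquad V=\tilde\Sigma-\Sigma_0,\qquad R=W-V.$$
By the likelihood equations, $R$ is supported on $\bar{\mathcal E}_0$.

### 2.3. Standard Probabilistic Facts

**(F1)** Suppose that $n\ge p$ and that the spectrum of $\Sigma_0$ is bounded away from $0$ and $\infty$. Then $\mathbb E\|W\|\le C\sqrt{p/n}$, $\mathbb E|W_{ij}|^2\le C/n$, and $\mathbb P(|W_{ij}|>t)\le Ce^{-cnt^2}$ for $0<t\le1$. If $n\ge2m$, a given $m\times m$ principal block of $\hat\Sigma$ has spectrum in $[c,C]$ with probability at least $1-Ce^{-cn}$. These are the usual Wishart bounds; see [13].

**(F2)** If one centered Gaussian process has smaller increment variances than another, it has the smaller expected supremum (Sudakov–Fernique). The variance of its supremum is at most its largest pointwise variance [14].

**(F3)** Let $G$ be Hermitian and supported on a graph with $p$ nodes and maximum degree $d$. Suppose that its entries on the edges $i<j$ are independent, and are either $\mathcal N_c(0,1)$ or symmetric and uniformly bounded. Then $\|G\|\le C\sqrt{d+\ln p}$ in expectation and w.h.p. This follows from [15], applied to the real and imaginary parts of the upper triangle.

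## 3. THEORETICAL ANALYSIS

The first two assumptions are implied by those of [1, Theorem 1], where $\lambda\asymp r_n$.

**(A1)** The eigenvalues of $\Omega_0$ lie in $[1/B,B]$ for a fixed $B$.

**(A2)** We have $|\mathcal E_0|\le s$, $r_n:=\sqrt{(p+s)\ln p/n}\to0$ and $\lambda\ge cr_n$. On $\mathcal E_0$, $|\Omega_{0ij}|\ge\theta\ge a\lambda$.

The next assumption describes a clique, or near-clique, whose weights occupy a set of dimension at most $\kappa\in[0,2]$.

**(A3)** A set $U$ of $m$ nodes contains at most $\eta m^2$ pairs of $\bar{\mathcal E}_0$. At least three quarters of the entries $\Omega_{0ij}$ with $i<j$ in $U$ lie in $\bar\theta\mathcal K$. Here $\bar\theta>0$, and $\mathcal K\subset\mathbb C$ is a fixed bounded set that can be covered by $Cr^{-\kappa}$ discs of radius $r$ for every $0<r\le1$.

**Remark 1:** Every clique satisfies (A3) with $\eta=0$ and $\kappa=2$. Take $\mathcal K$ to be the unit disc and $\bar\theta$ to be at least twice the root mean square weight. Under (A1) the rows of $\Omega_0$ have norm at most $B$, so $\bar\theta=2B/\sqrt{m-1}$ is always admissible. For real weights take $\mathcal K=[-1,1]$ and $\kappa=1$. □

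**Theorem 1 (Inconsistency):** Assume (A1)–(A3), $\bar\theta\ge\lambda$, and
$$\eta+\frac{\bar\theta}{m\lambda^2}\ll\Big(\frac\lambda{\bar\theta}\Big)^\kappa.\tag{3}$$
Let $N_*=m^2(\lambda/\bar\theta)^\kappa$. Then w.h.p. every global minimizer $\hat\Omega$ of (1) satisfies
$$\|\hat\Omega-\Omega_0\|_F^2\ge c\lambda^2N_*\to\infty,\qquad1+\|\hat\Omega-\Omega_0\|\ge c(\theta/\lambda)^2.\tag{4}$$
Moreover, at least $cN_*$ true edges have $|\hat\Omega_{ij}|<a\lambda$ under SCAD, or $\hat\Omega_{ij}=0$ under $\ell_0$. •

The converse uses a random model.

**(A4)** Start from a host graph with edge set $\mathcal E_1$, maximum degree $d$ and spectral radius $\rho$. Delete its edges independently with probability $\eta$. Give the remaining edges $i<j$ the weights $\theta\xi_{ij}$, with $\xi_{ij}$ i.i.d. from a fixed law $\mu$. This law has compact support in $\{|z|\ge1\}$, and discs of radius $r\le1$ centered in the support have mass between $cr^\kappa$ and $Cr^\kappa$.

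Under (A4), the other assumptions need only hold w.h.p., and the data are drawn conditionally on $\Omega_0$. By (F3), (A1) holds w.h.p. if the diagonal entries equal one, $\mu$ is symmetric, and $\theta\sqrt{d+\ln p}$ is below a small constant. The support of $\mu$ has the covering property in (A3), and every disc of radius $r$ has mass at most $Cr^\kappa$.

**Theorem 2 (Global oracle property):** Assume (A1), (A2) and $\theta\gg\lambda$. Suppose that either

(i) $\theta\gg\rho\lambda^2$, where $\rho$ is the spectral radius of the true graph; or

(ii) (A4) holds, $\lambda^2(d+\ln p)\to0$, and
$$\eta+\frac{\theta}{\rho\lambda^2}\gg\Big(\frac\lambda\theta\Big)^\kappa.\tag{5}$$

Then w.h.p. $\tilde\Omega$ is the unique global minimizer of (1) and has edge set $\mathcal E_0$. Its Frobenius error is $O_P(\sqrt{(p+s)/n})$. •

The third theorem drops (A2) and allows any tuning, including one chosen from the data.

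**Theorem 3 (Sample size):** Assume (A1). Let the true graph consist of $p/m\ge2$ disjoint cliques of size $m\ge\ln p$. Put
$$\gamma=\frac{3+\kappa}{2+\kappa},\qquad n_\kappa=p+m^\gamma\ln p.$$
Let $\mathcal A$ be the event that $\tilde\Omega$ is a global minimizer of (1) for at least one $\lambda>0$.

(i) If some clique satisfies (A3) with $\bar\theta\asymp m^{-1/2}$, and $n\ll n_\kappa$, then $\mathbb P(\mathcal A)\to0$. This applies to every such $\Omega_0$ with $\kappa=2$, and to every real one with $\kappa=1$.

(ii) If (A4) holds with $\eta=0$ and $\theta\asymp m^{-1/2}$, and $n\gg n_\kappa$, then $\mathbb P(\mathcal A)\to1$. •

**Remark 2:** Suppose that the host graph has an $m$-clique with $m\ge\ln p$ and $d=O(m)$, as banded and block graphs do. Then $\rho\asymp m$, and conditions (3) and (5) match. For $\eta=0$ and $m\lambda\to\infty$, the critical weight is of order $\lambda(m\lambda)^{1/(1+\kappa)}$.

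| Law of the weights | $\kappa$ | Critical $\theta$ | $\gamma$ |
|---|---|---|---|
| Uniform on an annulus or on squares | 2 | $\lambda(m\lambda)^{1/3}$ | $5/4$ |
| Uniform on real intervals or on a circle | 1 | $\lambda(m\lambda)^{1/2}$ | $4/3$ |
| Finitely supported | 0 | $m\lambda^2$ | $3/2$ |

For example, let $m\asymp p$ and $s\asymp p^2$, and use the tuning of [1]. The hypotheses of [1] can be met once $n\ge Cp^3\ln p$. Yet by Remark 1, for every model with such a clique that meets them, the global minimizer is inconsistent as long as $n\ll p^{13/4}\ln p$.

Missing edges remove the obstruction. The simulation in [1] uses an Erdős–Rényi graph with fixed $\eta\in(0,1)$ and a weight law with $\kappa=2$. If that model is scaled to satisfy (A1), then $\theta=O(p^{-1/2})$, and under (A2) Theorem 2(ii) needs only $\theta\gg\lambda$. □

**Remark 3:** For the $\ell_0$ penalty, $\mathcal A$ is the event that the true graph minimizes the criterion for some penalty level. For SCAD, $\mathcal A$ asks for more than recovery of the graph. In the models of Theorem 3(ii), thresholding $\hat\Sigma^{-1}$ recovers the graph as soon as $n\gg p+m\ln p$ (see Sec. 6). The extra power of $m$ is therefore due to global minimization of (1). □

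## 4. PROOF OF THEOREM 1

We need five lemmas. The first uses the convexity argument of [16].

**Lemma 1:** Under (A1)–(A2), $\|\tilde\Omega-\Omega_0\|_F=O_P(\sqrt{(p+s)/n})=o_P(\lambda)$, and
$$\begin{gathered}p\ll n,\qquad\sqrt{\ln p/n}\ll\lambda=O(1),\qquad\|V\|=o_P(1),\\ \|V_{\bar{\mathcal E}_0}\|_F=o_P(\lambda),\qquad\max_{i\ne j}|\tilde\Omega_{ij}-\Omega_{0ij}|=o_P(\lambda).\quad\bullet\end{gathered}\tag{6}$$

*Proof:* Let $f(t)=t-\ln(1+t)$. Then $f(t)\ge t^2/4$ on $(-1,1]$, $f(t)\ge t/4$ on $[1,\infty)$, and $f(t)\le t^2$ on $[-\frac12,\frac12]$.

Let $S$ be $\mathcal E_0$ together with the diagonal. For Hermitian $\Delta$ supported on $S$ with $\|\Delta\|_F\le1/(2B)$, apply the first inequality to the eigenvalues of $\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}$ to get
$$\ell(\Omega_0+\Delta)-\ell(\Omega_0)\ge\|\Delta\|_F^2/(4B^2)-\|W_S\|_F\|\Delta\|_F.$$
By (F1), $\|W_S\|_F=O_P(\sqrt{(p+s)/n})=o_P(r_n)$. Convexity now gives $\|\tilde\Omega-\Omega_0\|_F\le5B^2\|W_S\|_F$ w.h.p. Inversion gives the same rate for $\|V\|_F$. The remaining claims follow from (A2) and $\theta\le B$. ■

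In particular, w.h.p. the spectrum of $\tilde\Omega$ lies in $[1/B_1,B_1]$ for a constant $B_1$. For $\Omega\succ0$, write $\Delta=\Omega-\tilde\Omega$ and
$$\begin{gathered}D=\operatorname{tr}(\tilde\Sigma\Delta)-\ln|I+\tilde\Sigma\Delta|,\\ \Pi=\sum_{\bar{\mathcal E}_0}P_\lambda(|\Omega_{ij}|),\qquad\Gamma=\sum_{\mathcal E_0}\big(\bar P-P_\lambda(|\Omega_{ij}|)\big).\end{gathered}$$
Thus $\Pi$ is the penalty paid on false edges and $\Gamma$ is the penalty saved on true edges. With $\mathcal L_*=2\ell(\tilde\Omega)+|\mathcal E_0|\bar P$, we have the identity
$$\mathcal L(\Omega)-\mathcal L_*=2D+2\operatorname{tr}(R\Delta)+\Pi-\Gamma.\tag{7}$$

**Lemma 2:** Let the spectrum of $\tilde\Omega$ lie in $[1/B_1,B_1]$.

(a) For each $\Omega\succ0$ we can write $\Delta=H+F$ with $H\succeq0$, $\|F\|\le B_1$ and $D\ge c(\operatorname{tr}H+\|F\|_F^2)$. Either $H=0$ or $\operatorname{tr}H\ge1/B_1$.

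(b) If $\Delta=H+F$ with $H\succeq0$, $F$ Hermitian and $\|F\|\le1/(2B_1)$, then $\tilde\Omega+\Delta\succ0$ and $D\le C(\operatorname{tr}H+\|F\|_F^2)$. •

*Proof:* We have $D=\sum_kf(t_k)$, where $t_k>-1$ are the eigenvalues of $\tilde\Sigma^{1/2}\Delta\tilde\Sigma^{1/2}$. For (a), split this matrix spectrally into the parts with $t_k>1$ and $t_k\le1$. Multiply each part on both sides by $\tilde\Omega^{1/2}$ to obtain $H$ and $F$, and use the lower bounds on $f$.

For (b), $\tilde\Omega+F\succ0$ and $\ln|\tilde\Omega+H+F|\ge\ln|\tilde\Omega+F|$. Hence $D\le\operatorname{tr}(\tilde\Sigma H)+\|\tilde\Sigma^{1/2}F\tilde\Sigma^{1/2}\|_F^2$. ■

The next lemma is the main construction. It deletes many edges at a small likelihood cost per edge.

**Lemma 3:** Assume (A3) with $m\to\infty$ and $\eta\to0$, and let the spectrum of $\tilde\Omega$ lie in $[1/B_1,B_1]$ w.h.p. For a sequence $\lambda_0>0$, put $N_*=m^2\min(1,\lambda_0/\bar\theta)^\kappa$. Suppose that
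$$\|(\tilde\Omega-\Omega_0)_{U\times U}\|_F=o_P(m\lambda_0),\qquad m\bar\theta\ll\lambda_0^2N_*.$$
Then w.h.p. there are a set $T$ of at least $cN_*$ true edges $i<j$ and a matrix $\Delta$ supported on $U\times U$ such that $\tilde\Omega+\Delta\succ0$, $(\tilde\Omega+\Delta)_T=0$ and $D\le\lambda_0^2|T|/2$. •

*Proof:* Fix $\varepsilon\in(0,1)$. Let $U_1$ be the first $\lfloor m/2\rfloor$ nodes of $U$ and $U_2$ the rest, so that $|U_1\times U_2|\ge\frac12\binom m2$. Discard from $U_1\times U_2$ the pairs with $\Omega_{0ij}\notin\bar\theta\mathcal K$, of which there are at most $\frac14\binom m2$. Also discard the non-edges and the pairs with $|\tilde\Omega_{ij}-\Omega_{0ij}|>\varepsilon\lambda_0$, of which there are $o_P(m^2)$. W.h.p. at least $m^2/10$ pairs remain.

Cover $\bar\theta\mathcal K$ by discs of radius $\varepsilon\min(\bar\theta,\lambda_0)$, as (A3) permits. One disc contains the weights of a set $T$ of at least $c\varepsilon^\kappa N_*$ remaining pairs. Let $z$ be one of these weights. Then $|z|\le C\bar\theta$, and $|\tilde\Omega_{ij}-z|\le3\varepsilon\lambda_0$ on $T$.

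Let $E$ be the $U_1\times U_2$ matrix equal to $z-\tilde\Omega_{ij}$ on $T$ and zero elsewhere. Split its singular value decomposition as $E=E_1+E_2$, where $E_1$ has the singular values above $1/(2B_1)$. These sum to at most $2B_1\|E\|_F^2$.

We use the standard semidefinite embedding of a rectangular matrix [17]. Take a singular value decomposition $-z\mathbf 1\mathbf 1^\top+E_1=\sum_k\sigma_ku_kv_k^*$, and define on $U\times U$
$$H=\sum_k\sigma_k\begin{pmatrix}u_k\\v_k\end{pmatrix}\begin{pmatrix}u_k\\v_k\end{pmatrix}^{*},\qquad F=\begin{pmatrix}0&E_2\\E_2^*&0\end{pmatrix}.$$
The $U_1\times U_2$ block of $\Delta=H+F$ is $-z\mathbf 1\mathbf 1^\top+E$, so $\tilde\Omega+\Delta$ vanishes on $T$. Moreover,
$$\operatorname{tr}H=2\sum_k\sigma_k\le m|z|+4B_1\|E\|_F^2,\qquad\|F\|\le\frac1{2B_1},\qquad\|F\|_F^2\le2\|E\|_F^2.$$
Lemma 2(b) gives $\tilde\Omega+\Delta\succ0$ and $D\le C_1(m\bar\theta+\varepsilon^2\lambda_0^2|T|)$, with $C_1$ independent of $\varepsilon$. Choose $\varepsilon$ with $C_1\varepsilon^2\le1/4$, and use $m\bar\theta\ll\lambda_0^2N_*$. ■

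The next lemma controls both the sampling noise and, in Sec. 5, the random weights. Let $\mathcal H=\{H\succeq0:1/p\le\operatorname{tr}H\le p^3\}$.

**Lemma 4:** Let $\mathcal E$ be an edge set of maximum degree $d$. Let $X$ be a continuous centered real Gaussian process on $\{H\succeq0\}$ with $X(0)=0$ and $\mathbb E(X(H)-X(H'))^2\le\|(H-H')_{\mathcal E}\|_F^2$. Then
$$\mathbb E\sup_{H\in\mathcal H}\frac{|X(H)|}{\operatorname{tr}H}\le C\sqrt{d+\ln p}.\quad\bullet$$

*Proof:* Let $G$ be the Gaussian matrix of (F3) on $\mathcal E$. The process $\operatorname{tr}(GH)$ has increment variance $\|(H-H')_{\mathcal E}\|_F^2$ and is at most $\|G\|\operatorname{tr}H$. Put $Z_\tau=\tau^{-1}\sup_{\operatorname{tr}H\le\tau}|X(H)|$. By symmetry and (F2), $\mathbb EZ_\tau\le2\mathbb E\|G\|$. Since $\|H\|_F\le\operatorname{tr}H$, (F2) also gives $\operatorname{Var}Z_\tau\le1$.

The supremum in the lemma is at most $2\max_\tau Z_\tau$, where $\tau$ runs over $O(\ln p)$ powers of two. Finally,
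$$\mathbb E\max_\tau Z_\tau\le\max_\tau\mathbb EZ_\tau+\Big(\sum_\tau\operatorname{Var}Z_\tau\Big)^{1/2},$$
and (F3) completes the proof. ■

For each $\Omega\succ0$, take $H,F$ from Lemma 2(a) and put $Q=\operatorname{tr}H+\|F\|_F^2+\Pi$. Note that $Q>0$ unless $\Omega=\tilde\Omega$.

**Lemma 5:** Under (A1) and (6), there is a constant $c_1>0$ such that w.h.p., for all $\Omega\succ0$,
$$c_1Q-\Gamma\le\mathcal L(\Omega)-\mathcal L_*\le3D+2\Pi-\Gamma.\quad\bullet\tag{8}$$

*Proof:* Since $Q\le C(D+\Pi)$, by (7) it suffices to show that $|\operatorname{tr}(R\Delta)|\le o_P(1)Q$ uniformly in $\Omega$. By (F1) and (6), $\|R\|=o_P(1)$ and $\|R\|_{\max}=o_P(\lambda)$.

Define a Hermitian matrix $\chi(H)$, supported on $\bar{\mathcal E}_0$, by projecting each entry $H_{ij}$ there onto the disc $\{|z|\le2\lambda\}$. On $\bar{\mathcal E}_0$ we have $\Omega_{ij}=H_{ij}+F_{ij}$ and
$$\lambda|F_{ij}+\chi(H)_{ij}|\le3\big(P_\lambda(|\Omega_{ij}|)+|F_{ij}|^2\big).$$
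Indeed, if $|\Omega_{ij}|\le\lambda$ and $|F_{ij}|\le\lambda$, the left side equals $\lambda|\Omega_{ij}|$. Otherwise $P_\lambda(|\Omega_{ij}|)+|F_{ij}|^2\ge\lambda^2$, while the left side is at most $(|F_{ij}|^2+5\lambda^2)/2$.

Writing $\Delta=H+(F+\chi(H))-\chi(H)$, we obtain
$$|\operatorname{tr}(R\Delta)|\le\big(\|R\|+3\|R\|_{\max}/\lambda+\|V_{\bar{\mathcal E}_0}\|_F\big)Q+|\operatorname{tr}(W\chi(H))|.$$
The last term vanishes if $H=0$. It is always at most $2\lambda p^2\|W\|_{\max}$, which suffices if $\operatorname{tr}H>p^3$. For large $p$, all other cases have $H\in\mathcal H$.

Consider the convex function $\Phi(Y)=\sup_{\mathcal H}|\operatorname{Re}\operatorname{tr}(Y\chi(H))|/\operatorname{tr}H$. We bound $\Phi(W)$ by Gaussian decoupling. Let $x'(t)$ be an independent copy of the sample, and put
$$u_t=(x(t)+x'(t))/\sqrt2,\qquad v_t=(x(t)-x'(t))/\sqrt2.$$
These are independent $\mathcal N_c(0,\Sigma_0)$ vectors, and $x(t)x(t)^*-x'(t)x'(t)^*=u_tv_t^*+v_tu_t^*$. By Jensen's inequality,
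$$\mathbb E\Phi(W)\le2\,\mathbb E\Phi\Big(n^{-1}\sum_tu_tv_t^*\Big).$$
Condition on the $u_t$, and let $\hat\Sigma_u$ be their sample covariance. The process $n^{-1}\operatorname{Re}\sum_tv_t^*\chi(H)u_t$ is then Gaussian, with increment variance at most $B\|\hat\Sigma_u\|\,\|\chi(H)-\chi(H')\|_F^2/n$. Projection onto a disc is 1-Lipschitz. Lemma 4 and (F1) therefore give $\mathbb E\Phi(W)\le C\sqrt{p/n}\to0$. ■

**Proof of Theorem 1:** Condition (3) gives $\eta m^2\ll N_*$, $m\bar\theta\ll\lambda^2N_*$ and $m\lambda\to\infty$. Hence $\eta\to0$, $m\to\infty$ and $\lambda^2N_*\to\infty$. By Lemma 1, we may apply Lemma 3 with $\lambda_0=\lambda$. The resulting matrix has
$$D\le\lambda^2|T|/2,\qquad\Pi\le\eta m^2\bar P=o(\lambda^2|T|),\qquad\Gamma\ge2\bar P|T|\ge3\lambda^2|T|.$$
By the upper bound in (8), $\min\mathcal L\le\mathcal L_*-c\lambda^2N_*$ w.h.p.

Now evaluate $\Delta,H,F,Q,\Gamma$ at any global minimizer $\hat\Omega$. Let $N$ count the true edges with $P_\lambda(|\hat\Omega_{ij}|)<\bar P$. The lower bound in (8) gives
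$$\bar PN\ge\Gamma\ge c_1Q+c\lambda^2N_*.\tag{9}$$
Thus $N\ge cN_*$. By (2) and $|\Omega_{0ij}|\ge a\lambda$ on $\mathcal E_0$, we also have $\Gamma\le\frac12\|\hat\Omega-\Omega_0\|_F^2$. This proves the first bound in (4).

For the second bound we may assume $\theta\ge2(a+1)\lambda$, since otherwise it holds with a small $c$. By (6), w.h.p. each of the $N$ edges has $|\Delta_{ij}|\ge\theta/2$. Using $\|H\|_F^2\le\|H\|\operatorname{tr}H$ and (9),
$$N\theta^2/4\le\|\Delta\|_F^2\le2(1+\|H\|)Q\le C(1+\|H\|)\lambda^2N.$$
Since $\|H\|\le\|\Delta\|+B_1\le\|\hat\Omega-\Omega_0\|+C$, the bound follows. ■

## 5. PROOF OF THEOREM 2

We must bound the number of weights that a positive semidefinite matrix can nearly cancel, even when it is chosen after seeing them. In case (i), put $\mathcal E_1=\mathcal E_0$. For a constant $L\ge1$, define
$$\begin{aligned}M(H)&=\#\{(i,j)\in\mathcal E_1:|H_{ij}|\ge\theta/2\},\\N_1(H)&=\#\{(i,j)\in\mathcal E_0:|\Omega_{0ij}+H_{ij}|\le L\lambda\},\\N_0(H)&=\#\{(i,j)\in\bar{\mathcal E}_0:|H_{ij}|\ge\theta/4\}.\end{aligned}$$

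**Lemma 6:** Assume (A4), $\theta\gg\lambda$ and $\lambda^2(d+\ln p)\to0$. Uniformly over $H\succeq0$ with $\operatorname{tr}H\ge1/p$,
$$\lambda^2N_1(H)\le C(\lambda/\theta)^\kappa\lambda^2M(H)+o_P(1)\operatorname{tr}H,\tag{10}$$
$$\eta\lambda^2M(H)\le\lambda^2N_0(H)+o_P(1)\operatorname{tr}H.\quad\bullet\tag{11}$$

*Proof:* All counts are at most $p^2$, so we may assume $H\in\mathcal H$. Let $\phi(u)=\min(\lambda,u_+)$. For host edges $i<j$ and $h\in\mathbb C$, put
$$\begin{aligned}\psi^1_{ij}(h)&=1\{(i,j)\in\mathcal E_0\}\,\phi\big((L+1)\lambda-|\Omega_{0ij}+h|\big),\\\psi^0_{ij}(h)&=1\{(i,j)\notin\mathcal E_0\}\,\phi\big(|h|-\theta/4\big).\end{aligned}$$
Then $\lambda N_1(H)\le2\sum\psi^1_{ij}(H_{ij})$ and $\lambda N_0(H)\ge2\sum\psi^0_{ij}(H_{ij})$.

Take $n$ so large that $\theta\ge4(L+1)\lambda$. Then $\psi^1_{ij}(h)=0$ for $|h|\le\theta/2$, and (A4) gives
$$\mathbb E\psi^1_{ij}(h)\le C\lambda(\lambda/\theta)^\kappa1\{|h|\ge\theta/2\},\qquad\mathbb E\psi^0_{ij}(h)\ge\eta\lambda\,1\{|h|\ge\theta/2\}.$$

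Within either family the functions are independent, 1-Lipschitz and zero at the origin. Symmetrize with independent standard normal multipliers $g_{ij}$, and apply Lemma 4 conditionally on the functions:
$$\mathbb E\sup_{\mathcal H}\frac{|\sum(\psi_{ij}-\mathbb E\psi_{ij})(H_{ij})|}{\operatorname{tr}H}\le\sqrt{2\pi}\;\mathbb E\sup_{\mathcal H}\frac{|\sum g_{ij}\psi_{ij}(H_{ij})|}{\operatorname{tr}H}\le C\sqrt{d+\ln p}.$$
After multiplication by $\lambda$ this tends to zero. Markov's inequality gives (10) and (11). ■

**Proof of Theorem 2:** In case (ii), we apply Lemmas 1 and 5 conditionally on $\Omega_0$; their bounds are uniform over the models satisfying their assumptions. By (6), w.h.p. $|\tilde\Omega_{ij}-\Omega_{0ij}|\le\lambda$ on all edges. Hence $\tilde\Omega$ has edge set $\mathcal E_0$ and $\mathcal L(\tilde\Omega)=\mathcal L_*$.

Choose a constant $K$ with $\bar P/(K\lambda)^2\le c_1/2$, and let $L=a+1+K$. For any $\Omega\succ0$, an edge contributing to $\Gamma$ has $|\Omega_{ij}|<a\lambda$. Such an edge either has $|F_{ij}|>K\lambda$ or is counted by $N_1(H)$. So $\Gamma\le c_1Q/2+\bar PN_1(H)$, and (8) gives
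$$\mathcal L(\Omega)-\mathcal L(\tilde\Omega)\ge c_1Q/2-\bar PN_1(H).$$
It remains to show that $\lambda^2N_1(H)\le o_P(1)Q$ uniformly in $\Omega$. For large $n$, $N_1(0)=0$, and every nonzero $H$ from Lemma 2(a) has trace at least $1/p$. Positive semidefiniteness gives
$$\frac\theta2M(H)\le\sum_{\mathcal E_1}\sqrt{H_{ii}H_{jj}}\le\rho\operatorname{tr}H\le\rho Q.\tag{12}$$

In case (i), $N_1(H)\le M(H)$ for large $n$, so $\lambda^2N_1(H)\le2(\rho\lambda^2/\theta)Q=o(1)Q$.

In case (ii), a pair counted by $N_0(H)$ has $|H_{ij}|\ge2\lambda$, so that $|\Omega_{ij}|\ge\lambda$ or $|F_{ij}|\ge\lambda$. Hence $\lambda^2N_0(H)\le Q$. Combining this with (11) and (12), w.h.p.
$$\Big(\eta+\frac\theta{\rho\lambda^2}\Big)\lambda^2M(H)\le4Q.$$
Now (10) and (5) give $\lambda^2N_1(H)\le o_P(1)Q$. The error rate follows from Lemma 1. ■

## 6. PROOF OF THEOREM 3

For disjoint cliques, $\tilde\Sigma$ is the block diagonal part of $\hat\Sigma$ and $R$ is the remaining part.

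**Part (i).** If $n<p$ there is no global minimizer. Passing to subsequences, we may therefore assume $p\le n\ll m^\gamma\ln p$. Since $n\ge2m$, (F1) and a union bound over the blocks place the spectrum of $\tilde\Omega$ in $[1/B_1,B_1]$ w.h.p. For the clique $U$ in (A3), it follows that
$$\|(\tilde\Omega-\Omega_0)_{U\times U}\|_F\le C\|W_{U\times U}\|_F=O_P(m/\sqrt n).\tag{13}$$

Suppose that $\tilde\Omega$ is a global minimizer for some $\lambda$. Its entries on $\mathcal E_0$ are almost surely nonzero. Under SCAD, none can have modulus below $a\lambda$: shrinking such an entry would lower the penalty to first order while changing $\ell$ only to second order. Thus, for either penalty, $\min\mathcal L=\mathcal L_*$. We derive a contradiction on events that do not depend on $\lambda$.

First, $\lambda$ cannot be small. Condition on the samples of $x_1$. The entries $R_{j1}$, for $j$ outside the clique of node 1, form a proper Gaussian vector of dimension at least $p/2$. W.h.p. its covariance is at least $(c/n)I$. By Anderson's inequality, its probability of lying in a symmetric convex set is then at most that of $\mathcal N_c(0,(c/n)I)$. The conditional probability that all these entries have modulus at most $t$ is therefore at most $(1-e^{-nt^2/c})^{p/2}$. Hence w.h.p. some $j$ has $|R_{j1}|^2\ge c\ln p/n$. Also $\|R\|_{\max}=o_P(1)$ by (F1).

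Take $\Delta=-\varepsilon R_{\{(j,1),(1,j)\}}$ with a small constant $\varepsilon$. By (7) and Lemma 2(b),
$$0\le\mathcal L(\tilde\Omega+\Delta)-\mathcal L_*\le(C\varepsilon^2-4\varepsilon)|R_{j1}|^2+2\bar P.$$
Consequently $\lambda\ge\lambda_0:=c_2\sqrt{\ln p/n}$ for a constant $c_2>0$.

Second, every $\lambda\ge\lambda_0$ is too large. We have $\lambda_0^2\gg m^{-\gamma}$, $\gamma\le3/2$ and $\bar\theta\asymp m^{-1/2}$. Therefore
$$m\lambda_0^2\gg\bar\theta,\qquad m\lambda_0^{2+\kappa}\gg\bar\theta^{1+\kappa}.$$
Together with (13), these verify the hypotheses of Lemma 3. Its perturbation is supported on a clique, so $\operatorname{tr}(R\Delta)=\Pi=0$. By (7),
$$\mathcal L(\tilde\Omega+\Delta)-\mathcal L_*\le\lambda_0^2|T|-3\lambda^2|T|<0,$$
which is the required contradiction.

**Part (ii).** Choose $\lambda$ with $\ln p/n\ll\lambda^2\ll m^{-\gamma}$. Here $d=\rho=m-1$, $m\ge\ln p$ and $\gamma>1$. Hence $\theta\gg\lambda$, $\lambda^2(d+\ln p)\to0$, and (5) holds.

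Apart from the bound $|\Omega_{0ij}|\ge\theta$, the proof of global optimality in Sec. 5 used (A2) only through (6). It therefore suffices to verify (6). Its first two conditions hold by $n\gg n_\kappa$ and the choice of $\lambda$. Also $\|V\|\le\|W\|=o_P(1)$ and $V_{\bar{\mathcal E}_0}=0$.

For the last condition, let $J=\{i,j\}$ lie in one clique, and let $Y[J]$ denote a principal submatrix. The matrix $n\,\tilde\Omega[J]^{-1}$ is a Schur complement of a complex Wishart matrix. It is therefore complex Wishart with $\nu=n-m+2$ degrees of freedom and scale $\Omega_0[J]^{-1}$ [2]. The tail bound in (F1), a union bound and inversion give, uniformly over edges,
$$\tilde\Omega_{ij}=\frac n\nu\,\Omega_{0ij}+O_P\big(\sqrt{\ln p/n}\big).\tag{14}$$
Since $(n/\nu-1)|\Omega_{0ij}|=O(\sqrt m/n)=o(\lambda)$, (6) holds. ■

The argument for (14) also applies to all off-diagonal entries of $\hat\Sigma^{-1}$, with $\nu=n-p+2$. If $n\gg p+m\ln p$, thresholding those entries at $\theta/2$ recovers the graph w.h.p., as claimed in Remark 3.

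## 7. AN EXAMPLE WITH FALSE EDGES

The sparsistency statement [1, Theorem 2], that true zeros are estimated as zeros, also fails to extend to the global minimizer.

In (A4), take the complete host graph, $\eta=1/10$, and $\mu$ uniform on $\{-1,1\}$. Let the diagonal entries be one, and let $\theta=c/\sqrt p$ with $c$ small. Take $s=p^2$, the tuning $\lambda\asymp r_n$ of [1], and
$$p^3\ln p\ll n\ll p^{7/2}\ln p.$$
Then (A1) and (A2) hold w.h.p., and $\lambda\ll\theta\ll p\lambda^2$. We show that w.h.p. every global minimizer selects at least one sixth of the absent edges.

Consider $\Omega=\Omega_0+\theta\mathbf 1\mathbf 1^\top$, which cancels all negative weights. Lemma 2(b), with $F=\Omega_0-\tilde\Omega$, gives $D=O_P(p\theta)=o_P(p^2\lambda^2)$. Also
$$\Gamma=(0.45+o_P(1))p^2\bar P,\qquad\Pi=(0.1+o_P(1))p^2\bar P.$$
By (8), w.h.p. every global minimizer has $\bar PN\ge\Gamma\ge c_1Q+p^2\bar P/5$, with $N$ as in (9). Hence $N\ge p^2/5$ and $Q=O(p^2\lambda^2)$.

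It follows that only $o(p^2)$ entries have $|F_{ij}|>\theta/8$. Every other edge counted by $N$ has $|H_{ij}|\ge\theta/2$, so $M(H)\ge(1/5-o(1))p^2$. By (11), $N_0(H)\ge(1/50-o_P(1))p^2$. All but $o(p^2)$ of these non-edges have $|\hat\Omega_{ij}|\ge\theta/8$. There are $(1/10+o_P(1))p^2$ non-edges in total, which proves the claim.

## 8. CONCLUSIONS

The local guarantees of [1] do not extend to the global minimizer under the same hypotheses. On a large clique, the global minimizer needs weights at least of order $\lambda(m\lambda)^{1/3}$, and at least of order $\lambda(m\lambda)^{1/2}$ if they are real. Random weights on banded and block graphs show that these orders are sharp. For disjoint cliques and the best tuning, the corresponding sample sizes for the oracle property are $p+m^{5/4}\ln p$ and $p+m^{4/3}\ln p$. We have not determined the constants at these thresholds. Our results concern exact minimization of (1), and they do not address the two-pass algorithm used in the simulations of [1].
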